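# Polylogarithmic Guarantees for Scheduling Precedence-Constrained Tasks with Metric Latencies on Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $n$ precedence-constrained tasks when the delay between two machines is their distance in a metric. Known list-scheduling bounds for this setting contain an additive communication term and can be arbitrarily far from optimal. We consider *balanced* networks, whose machines fall into $K$ groups with similar surroundings. Examples are rings, meshes, tori and symmetric hierarchies of any depth. On such networks we give a randomized polynomial-time $O(K^3\log^6 n)$-approximation on related machines, for makespan and for total weighted completion time, when every job has a single entry task. For makespan, a single exit task or a hierarchical network also suffices. Otherwise the guarantee has an additive term depending on the diameter. For one group of identical machines and single-exit jobs, we give a formula for the optimal makespan that is accurate to a factor $O(\log^6 n)$. In it, the network appears only through the volumes of its balls.

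## 1 Introduction

This paper concerns the scheduling of a directed acyclic graph (DAG) of tasks on machines that are not all equally far apart. Two accelerators may share a board, a server, a rack or only a data center, and the latencies at these levels differ by orders of magnitude. On a mesh or a torus, latency grows with distance. At every distance scale, a scheduler must decide which parts of the computation are worth spreading out.

Without communication, the picture is classical. Graham [1] and Brent [2] showed that the optimal makespan on $m$ identical machines is within a factor of two of $P+W/m$, where $P$ is the length of the critical path and $W$ is the total work. On related machines, grouping by speed gives the ratios $O(\log m)$ [3] and $O(\log m/\log\log m)$ [4].

For machine-dependent delays, Hwang, Chow, Anger and Lee [5] analyzed the Earliest Time First rule. Su, Ren, Vardi and Wierman [6] extended it to related machines and to total weighted completion time. These bounds compare the schedule with the optimum for *free* communication and then add the communication time of a chain, so they are not approximation ratios. For instance, take two unit tasks with a common unit successor, and two machines at latency $\rho$. Earliest Time First starts the two tasks in parallel and finishes at time $\rho+2$, while a single machine finishes at time 3.

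Polylogarithmic ratios have since been found when all pairs of machines have the same delay [7, 8, 9], and when the delay is a sum of terms belonging to the two endpoints [10]. Rajaraman, Stalfa and Yang [10] ask about hierarchies and tree metrics, and describe metric delays as wide open. One obstacle is the number of scales. Applying a uniform-delay algorithm level by level multiplies the losses, and a ring already has logarithmically many levels.

**Contributions.** We show that on balanced networks the losses at different scales can be made to add. Informally, a network is $(K,\kappa)$-balanced if its machines form $K$ groups and all machines of a group see the same surroundings, up to a distortion $\kappa$. Every network whose speed-preserving symmetries have $K$ orbits is $(K,1)$-balanced. Our scheduler, Multiscale List Scheduling (MLS), uses neither preemption nor duplication. It gives three results.

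1. *Approximation.* On $(K,\kappa)$-balanced networks, MLS is an $O(\kappa K^3\log^6 n)$-approximation for both objectives when each job has a single entry task (Theorems 4.1 and 4.4). For makespan, this also holds for single-exit jobs, and for all DAGs on balanced hierarchies. In the remaining cases the diameter enters additively. Data-dependent transfer times can be included at the price of an additive chain term, as in [5, 6].

2. *A formula.* For identical machines on a $(1,\kappa)$-balanced network and single-exit jobs, the optimal makespan is within a factor $O(\kappa\log^6 n)$ of
$$P+\frac Wm+\sup_{r>0}\; r\cdot N\big(r\beta(r)\big).$$
Here $\beta(r)$ is the largest number of machines in a ball of radius $r$, and $N$ is a function computed greedily from the DAG alone (Theorem 4.2).

3. *Consequences.* In the setting of item 2, duplicating tasks gains at most a factor $O(\kappa\log^6 n)$. Moreover, two networks with comparable ball volumes are equally fast up to that factor, for every DAG with single-exit jobs (Corollary 4.3).

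To our knowledge, no polylogarithmic ratio was known for rings, meshes or hierarchies of unbounded depth, even for identical machines and single-entry jobs.

The main tool is a multiscale version of the Separation Principle of [6]. We cluster the DAG independently at each scale. We then run list scheduling with no machines at all, limiting only how many tasks of each cluster run at once. Machines are chosen afterwards, by a branching random walk on the network. Every step of this walk preserves the uniform distribution exactly, which is why nothing compounds from one scale to the next.

**Related literature.** For a uniform delay $\rho$, Papadimitriou and Yannakakis [11] derived lower bounds by counting the ancestors of a task. Lepère and Rapine [12] peeled the DAG by ancestor counts and obtained makespan $O(\log\rho/\log\log\rho)(\mathrm{OPT}+\rho)$ with duplication. Our function $N$ comes from the same peeling.

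Without duplication, Davies et al. proved the ratio $O(\log\rho\log m)$ on identical machines [7]. On related machines they proved $O(\log^3 n)$ for makespan and $O(\log^4 n)$ for weighted completion time [8]. Maiti et al. [9] also treated related machines, and our cone constraints are a multiscale form of their phase constraints. They showed that duplication gains at most $O(\log^2 n\log m)$ when the makespan is at least $\rho$, and that it can gain $\Omega(\log n/\log\log n)$. For uniform delays these results remain sharper than ours.

Delays that depend on the pair of tasks are hard to approximate within any constant [13, 14]. We do not optimize over such delays. Andrews et al. [15] showed how to hide latency for ring and array computations. Bilardi et al. [16] designed algorithms for specific problems that are efficient on many networks at once, in a model that also charges for bandwidth.

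We borrow three further ideas. Representing a reachability set by sampled elements goes back to Cohen [17]. Turning a schedule of bounded congestion into a feasible one follows Shmoys, Stein and Wein [18]. Batching by LP completion times follows Hall et al. [19].

## 2 Problem formulation

We are given a DAG $G=(V,E)$ with $n\ge2$ tasks. A *chain* is a directed path, and $j\prec k$ means that a chain with at least one edge leads from $j$ to $k$. A *job* is a weakly connected component. An *entry* is a task without predecessors, and an *exit* is a task without successors.

There is a set $M$ of $m$ machines. Task $j$ has size $w_j>0$ and takes time $w_j/s_i$ on machine $i$. The *latency* $d$ is a metric on $M$, in which distinct machines may be at distance zero. Its diameter is $\Delta$, and $B(i,r)$ is the closed ball of radius $r$ around $i$. The network is a *hierarchy* if $d$ is an ultrametric.

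A schedule gives each task a machine $h(j)$ and an uninterrupted interval $[t(j),C_j)$. Intervals on the same machine are disjoint, and every edge $(j,k)$ must satisfy
$$t(k)\ \ge\ C_j+d(h(j),h(k))+w_{j,k}/s_{h(j),h(k)} .$$
The last term is the *transfer time* of [6], a data size divided by a link speed. As in [5–10], messages do not contend for links. Let $c_{jk}<\infty$ be the largest transfer time of the edge over all pairs of machines. Let $C(k)$ be the largest sum of the values $c$ along a chain ending at $k$, and let $C=\max_kC(k)$.

The *latency model* is the case of zero transfer times. We write $\mathrm{OPT}$ and $\mathrm{wOPT}$ for the optimal makespan and the optimal value of $\sum_j\omega_jC_j$ in that model, where $\omega_j\ge0$. Unlike the benchmarks of [5, 6], they pay for all latencies. We write $\mathrm{OPT}_{\rm dup}$ for the optimal makespan in the latency model when a task may be run on several machines and any copy may supply a successor.

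Our results use three notions.

**Balanced networks.** A *transport* from one set of machines to another is a random map that takes the uniform distribution on the first set to the uniform distribution on the second. Its *reach* is the largest distance by which it can move a point. For $\kappa\ge1$, the network is *$(K,\kappa)$-balanced* if it is given with a partition into groups $M_1,\dots,M_K$, each consisting of machines of equal speed, such that:

- **(B1)** $|B(i,r)\cap M_b|\le\kappa\,|B(i',\kappa r)\cap M_b|$ for all $b$, all $i,i'\in M_b$ and all $r\ge0$.
- **(B2)** For all $a,b$ there is a transport from $M_a$ to $M_b$ of reach at most $\kappa\, d(M_a,M_b)$, where $d(M_a,M_b)$ is the least distance between the two groups.

If the groups are the orbits of a group of speed-preserving isometries, both conditions hold with $\kappa=1$. For (B2), the closest pairs between two orbits form a biregular bipartite graph, and moving to a random neighbor is a transport. This covers rings, tori and hypercubes of identical machines. It also covers hierarchies of any depth in which subtrees of equal height are isomorphic and each server holds the same mix of $K$ kinds of machines.

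A mesh of identical machines, of any dimension, is $(1,2)$-balanced. To see this, match in each coordinate the $u$-th closest value to $i$ with the $u$-th closest value to $i'$. This maps $B(i,r)$ injectively into $B(i',2r)$.

We write $p_{jb}$ for the processing time of $j$ in group $b$, with extreme values $p_{\min}$ and $p_{\max}$. The proofs allow arbitrary positive values $p_{jb}$, so they also cover unrelated machine types.

**Growth.** Let $\beta_b(r)=\max_{i\in M}|B(i,r)\cap M_b|$, so that $\beta_b(r)\ge1$ and $\beta_b(\infty)=|M_b|$. Let $\beta(r)=\max_i|B(i,r)|$.

**Layerings.** A *layering* is a map $\lambda$ from tasks to nonnegative integers that does not decrease along edges. Its *height* is its largest value. The *cone* of a task $k$ is the set $\{j\prec k:\lambda(j)=\lambda(k)\}$. Let $N(\sigma)$ be the least height of a layering in which every cone has total size at most $\sigma$. The function $N$ is nonincreasing.

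An optimal layering is found greedily: remove all tasks whose remaining ancestors have total size at most $\sigma$, and repeat. By induction on $u$, the first $u$ greedy layers contain the first $u$ layers of any admissible layering.

For machines of unit speed, let $P$ be the largest total size of a chain, let $W=\sum_jw_j$, and define
$$\Phi=P+\frac Wm+\sup_{r>0}\ r\,N\big(r\beta(r)\big).$$
Values $r<P/n$ contribute at most $P$ to the supremum, and values $r\ge W$ contribute nothing. Restricting $r$ to the powers of two in $[P/2n,W]$ therefore computes $\Phi$ within a factor of two.

## 3 Multiscale List Scheduling (MLS)

Throughout, let
$$L=\lceil\log_2n\rceil,\qquad \gamma=6\kappa L(L+2),\qquad \Gamma=(L+1)\gamma .$$
Number the groups so that $M_{a+1}$ is a group nearest to $M_1\cup\dots\cup M_a$, and let $\eta_a$ be this distance. Thus any machine in the first $a$ groups is at distance at least $\eta_a$ from any machine in the other groups. Put $\eta(a,a)=0$, and $\eta(a,b)=\eta(b,a)=\max_{a\le u<b}\eta_u$ for $a<b$. This is an ultrametric on the groups.

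MLS schedules a set $U\subseteq V$ of tasks according to a *plan*, which has three parts.

- A radius $R>0$. It defines the scales $r_\ell=2^{\ell-L}R$ for $0\le\ell\le L$. We put $r_{L+1}=\infty$.
- A group $f(j)$ for each task and a *home group* $f(J)$ for each job, such that $\eta(f(J),f(j))\le R/K$ for all $j\in J\cap U$. We write $p_j=p_{j,f(j)}$.
- Partitions $\mathcal P_0,\dots,\mathcal P_{L-1}$ of $U$, which need not be nested. We let $\mathcal P_L$ be the partition of $U$ by jobs, and $\mathcal P_{L+1}=\{U\}$.

A plan defines a *cluster tree*. For $0\le\ell\le L$, tasks $j$ and $k$ belong to the same node of level $\ell$ if they share a part in each of $\mathcal P_\ell,\dots,\mathcal P_L$ and $\eta(f(j),f(k))\le r_\ell/K$. These are nested equivalence relations, and the nodes of level $L$ are the jobs restricted to $U$. We add a root above level $L$, and the individual tasks as leaves below level 0.

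For a node $X$ of level $L$, let $f(X)$ be its home group. For a lower node, let $f(X)$ be the group of one of its tasks. A node $X$ of level $\ell$ then satisfies
$$\eta(f(X),f(j))\le r_\ell/K\qquad\text{for all } j\in X. \tag{1}$$
For an edge $(j,k)$ within $U$, let $\ell(j,k)\ge0$ be the lowest level at which $j$ and $k$ share a node. The *lag* of the edge is $(68\kappa\, r_{\ell(j,k)}+c_{jk})/\Gamma$.

We also divide each group into *$\ell$-cells*, for $0\le\ell\le L$. Choose a maximal set of centers in the group with pairwise distances greater than $8\kappa r_\ell$, and assign each machine of the group to a nearest center. A cell has diameter at most $16\kappa r_\ell$. It contains every machine of the group within distance $4\kappa r_\ell$ of its center.

> **Algorithm 1: MLS**
>
> **Input:** a plan for $U$, and an *anchor* machine in $M_{f(J)}$ for each job $J$.
>
> 1. **Virtual schedule.** Task $j$ runs for time $p_j$. It is available once its predecessors in $U$ have ended and the lags of its incoming edges have elapsed. Start available tasks greedily, subject only to the following *limits*: for all $0\le\ell\le L+1$, $X\in\mathcal P_\ell$ and $b$, at most $\beta_b(r_\ell)$ tasks of $X$ with group $b$ run at once.
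> 2. **Placement.** Put each node of level $L$ at its anchor, and proceed down the tree. For each child $Y$ of a node $X$ of level $\ell$, independently choose a uniform machine in the $\ell$-cell of the location $h(X)$. Apply to it a transport to $M_{f(Y)}$ of reach at most $\kappa r_\ell$, and call the result $h(Y)$. Each task runs at the location of its leaf.
> 3. **Rounds.** Let $\theta$ be a median virtual start time. The tasks running at virtual time $\theta$ form a *round* with stamp $\theta$. Recurse on the tasks that end by $\theta$, and on those that start after $\theta$.
> 4. **Output.** Execute the rounds in order of their stamps. In a round, each machine runs its tasks consecutively. Between rounds with consecutive stamps $\theta<\theta'$, all machines idle for time $\Gamma(\theta'-\theta)$.

Lemma 5.2 shows that the transports in Step 2 exist. They are computed in advance by bipartite flow. It remains to choose the plan.

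### 3.1 A Clustering Rule

The following rule turns a layering into a partition. Let $\mathrm{Desc}(j)$ be the set of tasks $k\succ j$ in the layer of $j$. If this set is empty, $j$ forms a singleton part. Otherwise $j$ has *class* $u$, where $2^u\le|\mathrm{Desc}(j)|<2^{u+1}$.

For each class $u$, form a set $\Sigma_u$ by sampling every task independently with probability $\min(1,3L/2^u)$. Repeat the sampling until
$$1\le|\mathrm{Desc}(j)\cap\Sigma_u|\le36L\qquad\text{for every $u$ and every $j$ of class $u$}. \tag{2}$$
The *representative* of a task $j$ of class $u$ is the task of least index in $\mathrm{Desc}(j)\cap\Sigma_u$. Tasks with the same representative form a part.

### 3.2 A Plan for Identical Machines

Let $K=1$ and $U=V$. If every job has a single exit, choose $R$ with $\Phi<R\le3\Phi$. Otherwise add $\Delta$ to this value. For $\ell<L$, let $\sigma_\ell$ be $r_\ell\beta(r_\ell)$ rounded up to a power of two. Obtain $\mathcal P_\ell$ by applying the clustering rule to the greedy layering for $\sigma_\ell$. The anchors are independent and uniform.

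The partitions for all powers of two can be prepared before the network is known. The network only determines which of them are used.

### 3.3 A Plan for Related Machines

Here we assume that every job has a single entry. Section 5.3 reduces the other cases to this one.

The variable $x_{jb}\ge0$ is the fraction of task $j$ in group $b$. The variables $S_j\ge0$ and $C_j$ are its start and completion times. Write $F_j(a)=\sum_{b\le a}x_{jb}$ and $T_{\max}=n(p_{\max}+\Delta)$. We minimize $\max_jC_j$ or $\sum_j\omega_jC_j$ subject to
$$\sum_bx_{jb}=1,\qquad C_j=S_j+\sum_bp_{jb}x_{jb}\le T_{\max}\qquad\forall j, \tag{3a}$$
$$S_k\ge C_j,\qquad S_k-C_j\ge\eta_a\,|F_j(a)-F_k(a)|\qquad\forall (j,k)\in E,\ a<K, \tag{3b}$$
$$\sum_{j\prec k}p_{jb}\Big(x_{jb}-\frac{S_k-S_j}{r}\Big)_+\le r\beta_b(r)\qquad\forall k,b,r, \tag{3c}$$
$$\sum_{j\in J}p_{jb}\Big(x_{jb}-\frac{C_j}{r}\Big)_+\le r\beta_b(r)\qquad\forall\text{ jobs }J,\ \forall b,r, \tag{3d}$$
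$$\sum_{j\in V}p_{jb}\Big(x_{jb}-\frac{C_j}{r}\Big)_+\le r|M_b|\qquad\forall b,r. \tag{3e}$$
Here $r$ ranges over the powers of two in $[p_{\min}/n,\,16K(T_{\max}+C)]$. With auxiliary variables for the positive parts, this is a linear program (LP) of polynomial size. Let $(x,S,C^*)$ be an optimal solution.

**Batches.** Let $\alpha=\Theta(\kappa K^3L^6)$ be the quantity in Lemma 5.8. For each power of two $T$, the *batch* $U_T$ consists of the tasks with $T/2<C_j^*+C(j)/\alpha\le T$. Each nonempty batch receives its own plan.

**Group assignment.** Any bits $\chi_1,\dots,\chi_{K-1}$ select a group by binary search. Begin with the interval $[1,K]$. In the current interval $[u,v]$, take the first $a\in[u,v-1]$ that maximizes $\eta_a$. Continue in $[u,a]$ if $\chi_a=1$, and in $[a+1,v]$ otherwise.

Put $y_a(j)=2KF_j(a)-(2a-1)$. The home group of a job with entry $e$ is selected by the bits $\mathbf 1[y_a(e)\ge\frac12]$. It does not depend on the batch. For a task $j\in U_T$ of this job, $f(j)$ is selected by the bits
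$$\chi_a(j)=\begin{cases}\mathbf 1[\,y_a(e)\ge\frac12\,]&\text{if }\eta_a\ge4KT,\\ \mathbf 1[\,y_a(j)\ge\operatorname{frac}(2KS_j/\eta_a)\,]&\text{if }0<\eta_a<4KT,\\ \mathbf 1[\,y_a(j)\ge\frac12\,]&\text{if }\eta_a=0,\end{cases}$$
where $\operatorname{frac}$ is the fractional part. The moving threshold in the second case keeps a chain from oscillating between distant groups.

**Partitions.** Let $\bar K$ be $K$ rounded up to a power of two. Put $R=4\bar K^2T$ and $\bar r_\ell=\min(r_\ell,4\bar KT)$. For $\ell<L$, obtain $\mathcal P_\ell$ by applying the clustering rule to the layering $\lambda(j)=\lfloor4KS_j/\bar r_\ell\rfloor$ of $U_T$.

Finally, draw one anchor per job, independently and uniformly from its home group, and use it for all batches. Run Algorithm 1 on the batches in increasing order of $T$, idling for time $2\alpha T$ before batch $U_T$.

In both this subsection and the previous one, we redraw the anchors and placements until no machine has $\gamma$ or more tasks in any one round.

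## 4 Results

### 4.1 Makespan

**Theorem 4.1.** *Consider related machines on a $(K,\kappa)$-balanced network. Suppose that every job has a single entry or a single exit, or that the network is a hierarchy. Then MLS computes, in expected polynomial time, a schedule with*
$$C_{\max}\le O(\kappa K^3\log^6n)\,\mathrm{OPT}+20\,C .$$
*For an arbitrary DAG on a $(K,\kappa)$-balanced network, the same holds with $\mathrm{OPT}+\Delta$ in place of $\mathrm{OPT}$.*

In the latency model $C=0$, so the first bound is an approximation ratio. It does not depend on the number of machines, the depth of the hierarchy or the range of the latencies.

For one group of identical machines, no LP is needed and the optimum has an explicit description.

**Theorem 4.2.** *Consider the latency model with machines of unit speed.*

*(a) For every network and every DAG, $\Phi\le3\,\mathrm{OPT}_{\rm dup}$.*

*(b) On a $(1,\kappa)$-balanced network, MLS computes in expected polynomial time a schedule of makespan $O(\kappa\log^6n)(\Phi+\Delta)$. If every job has a single exit, the makespan is $O(\kappa\log^6n)\Phi$, and hence*
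$$\Phi/3\ \le\ \mathrm{OPT}_{\rm dup}\ \le\ \mathrm{OPT}\ \le\ O(\kappa\log^6n)\,\Phi .$$

Thus in this setting the cost of latency is determined, up to the stated factor, by the single worst distance scale.

**Corollary 4.3.** *Consider two networks of unit-speed machines with growth functions $\beta$ and $\beta'$, the second of which is $(1,\kappa)$-balanced. Suppose that for some $\nu\ge1$ we have $\beta(r)\le \nu\beta'(\nu r)$ for all $r$. In the latency model, a DAG of single-exit jobs that runs in time $T$ on the first network, even with duplication, runs in time $O(\nu\kappa\log^6n)T$ on the second without duplication.*

For example, a $2^u\times2^u$ torus with unit links is equivalent in this sense to a 4-ary hierarchy of depth $u$ with latency $2^\ell$ at height $\ell$.

**Example 1.** Consider the $t\times t$ grid DAG of unit tasks, with $t\ge2$. Bands of $\lfloor\sqrt\sigma\rfloor$ antidiagonals form a layering with cones of size at most $\sigma$. Conversely, if a layer contains two diagonal tasks, it contains the square between them. Hence $N(\sigma)=\Theta(t/\sqrt\sigma)$ for $1\le\sigma\le t^2/2$. On a ring with link latency $1\le\rho\le t^2$ this gives $\Phi=\Theta(t^2/m+t\sqrt\rho)$, in line with the square-root slowdown of [15].

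**Example 2.** The formula fails for two groups, which explains the LP. Take two islands at distance $t^2$. One has $t$ machines at mutual distance 1, and the other has $t^2$ machines at mutual distance $t$. The DAG consists of $t$ consecutive fork–join stages of $t$ unit tasks, followed by one stage of $t^2$ tasks of size $t$. Fork and join tasks have unit size.

The first island needs time $t^2$ for the last stage. The second needs time $t$ for each earlier stage, and using both islands costs $t^2$. So $\mathrm{OPT}\ge t^2$. However $\Phi=O(t)$, because $\beta(r)\ge t$ for $r\ge1$ and $\beta(r)\ge t^2$ for $r\ge t$. The network is $(2,1)$-balanced, so Theorem 4.1 still applies.

### 4.2 Total Weighted Completion Time

**Theorem 4.4.** *Consider related machines on a $(K,\kappa)$-balanced network. If every job has a single entry, MLS computes in expected polynomial time a schedule with*
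$$\sum_j\omega_jC_j\le O(\kappa K^3\log^6n)\,\mathrm{wOPT}+20\sum_j\omega_jC(j).$$
*For an arbitrary DAG, the same holds with $\mathrm{wOPT}+\Delta\sum_j\omega_j$ in place of $\mathrm{wOPT}$.*

## 5 Proofs

We first bound the makespan of Algorithm 1 for an arbitrary plan. We then evaluate this bound for the plans of Sections 3.2 and 3.3.

### 5.1 A Multiscale Separation Principle

Fix a plan for $U$. Taking maxima over the chains within $U$, define:

- $P$, the largest sum of processing times $p_j$;
- $A$, the largest sum of $\eta(f(j),f(k))$ over the edges;
- $C_U$, the largest sum of $c_{jk}$ over the edges;
- $H_\ell$, the largest number of edges whose ends lie in different parts of $\mathcal P_\ell$.

Note that $H_L=H_{L+1}=0$. The *load* at level $\ell$ is
$$D_\ell=\max_{X\in\mathcal P_\ell,\ |X|>1}\ \sum_{j\in X}\frac{p_j}{\beta_{f(j)}(r_\ell)},$$
and it is zero if all parts are singletons.

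**Theorem 5.1 (Multiscale Separation Principle).** *On a $(K,\kappa)$-balanced network, Algorithm 1 returns a feasible schedule of $U$ in which every task is within distance $34\kappa R$ of its anchor. If the anchors are independent and uniform, then with probability at least $1-|U|/n^2$ no machine has $\gamma$ or more tasks in any one round. In that event,*
$$C_{\max}\le2\Gamma\Big(P+\sum_{\ell=0}^{L+1}(H_\ell+1)D_\ell\Big)+272\kappa\Big(R+KA+\sum_{\ell<L}r_\ell H_\ell\Big)+2C_U .$$

No term in this bound involves two different partitions, so each scale can be optimized by itself. The proof uses two lemmas about the placement.

**Lemma 5.2.** *There is a transport from $M_a$ to $M_b$ of reach at most $\kappa K\eta(a,b)$.*

*Proof.* For $a=b$, use the identity. Otherwise let $\tau=\eta(a,b)$ and $v=\max(a,b)$. Let $u\le\min(a,b)$ be the least index such that $\eta_u,\dots,\eta_{v-1}\le\tau$. Either $u=1$ or $\eta_{u-1}>\tau$, so no group before $M_u$ is within distance $\tau$ of any of $M_u,\dots,M_v$.

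Each of $M_{u+1},\dots,M_v$ is within distance $\tau$ of an earlier group, whose index must therefore be at least $u$. Hence $M_a$ and $M_b$ are joined by a sequence of at most $K$ groups in which consecutive groups are within distance $\tau$. Compose the transports given by (B2). ∎

Together with (1), this shows that Step 2 is well defined.

**Lemma 5.3.** *Let $X$ be a node of level $\ell$, where $0\le\ell\le L$, and let $j\in X$ have group $b$. For every machine $i$ and every value of $h(X)$,*
$$\Pr[\,h(j)=i\mid h(X)\,]\le\kappa/\beta_b(r_\ell).$$

*Proof.* Write $a=f(X)$ and $r=r_\ell$. Let $Q\subseteq M_a$ be the $\ell$-cell of $h(X)$, with center $z$. The first random choice on the path from $X$ to $j$ is uniform on $Q$. Its law is therefore pointwise at most $|M_a|/|Q|$ times the uniform law on $M_a$.

Every later choice is a transport or a resampling within a cell. Both take uniform laws to uniform laws, so they preserve this domination. Thus
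$$\Pr[\,h(j)=i\mid h(X)\,]\le\frac{|M_a|}{|Q|\,|M_b|}.$$

By (1) and Lemma 5.2, there is a transport from $M_a$ to $M_b$ of reach at most $\kappa r$. Let $z'$ be a possible image of $z$. A machine that can be sent into $B(z',2\kappa r)$ is within distance $4\kappa r$ of $z$, so it lies in $Q$. Therefore
$$\frac{|Q|}{|M_a|}\ge\frac{|B(z',2\kappa r)\cap M_b|}{|M_b|}.$$
A ball that attains $\beta_b(r)$ is contained in a ball of radius $2r$ centered in $M_b$. By (B1), $\beta_b(r)\le\kappa|B(z',2\kappa r)\cap M_b|$. The three inequalities give the claim. ∎

*Proof of Theorem 5.1.* The proof has four steps.

*(i) Distances and feasibility.* A step down from a node of level $\ell$ moves by at most $16\kappa r_\ell+\kappa r_\ell$. Summing over the lower levels, every task of such a node $X$ is within distance $34\kappa r_\ell$ of $h(X)$. This proves the claim about anchors. It also gives $d(h(j),h(k))\le68\kappa r_{\ell(j,k)}$ for every edge.

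The stamp of a task lies in its half-open virtual interval. So for an edge $(j,k)$, the stamp of $k$ exceeds the stamp of $j$ by more than the lag. Task $k$ is therefore in a later round, and the idle time between the two rounds is at least $68\kappa r_{\ell(j,k)}+c_{jk}$. The schedule is feasible.

*(ii) The length $T_v$ of the virtual schedule.* Suppose that $\ell=\ell(j,k)>0$. Then either $\mathcal P_{\ell-1}$ separates $j$ from $k$, or $\eta(f(j),f(k))>r_{\ell-1}/K$. Hence every edge satisfies
$$r_{\ell(j,k)}\le r_0+2K\eta(f(j),f(k))+2\sum_{\ell<L}r_\ell\,\mathbf 1[\mathcal P_\ell\text{ separates }j,k].$$
Since $nr_0\le R$, the lags along any chain sum to at most
$$\Lambda=\frac1\Gamma\Big(136\kappa\Big(R+KA+\sum_{\ell<L}r_\ell H_\ell\Big)+C_U\Big).$$

Build a chain backwards from a task that ends last, each time moving to a predecessor whose lag expires last. At any time before $T_v$, a task of this chain is running, or one of its lags is elapsing, or one of its tasks $k$ is available but has not started.

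In the last case, some part $X\in\mathcal P_\ell$ that contains $k$ is *saturated*: for $b=f(k)$, it has $\beta_b(r_\ell)$ running tasks of group $b$. In particular $|X|>1$. Such a part is saturated for a total time of at most $D_\ell$, and the chain meets at most $H_\ell+1$ parts of $\mathcal P_\ell$. Therefore
$$T_v\le P+\Lambda+\sum_{\ell=0}^{L+1}(H_\ell+1)D_\ell. \tag{4}$$

*(iii) Congestion.* The rounds do not depend on the anchors or the placement. Fix a round and a machine $i\in M_b$. Let $I$ be the set of tasks of group $b$ in the round, and let $Z$ be the number of them placed on $i$. The tasks of $I$ run simultaneously in the virtual schedule. By the limits, $|I|\le|M_b|$, and $|I\cap X|\le\beta_b(r_\ell)$ for each node $X$ of level $\ell$.

Take distinct tasks $j_1,\dots,j_u\in I$, with $u\ge1$. Mark the nodes on their paths to the root, and condition on the locations of all marked nodes. Assign every other task $j\in I$ to its lowest marked ancestor $X$. The random choices on the path from $X$ down to $j$ depend on the conditioning only through $h(X)$.

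If $X$ has level $\ell\le L$, Lemma 5.3 shows that the expected number of tasks assigned to $X$ and placed on $i$ is at most $\kappa$. If $X$ is the root, then $h(j)$ is uniform on $M_b$, and this expected number is at most 1. There are at most $u(L+2)$ marked internal nodes. With $\mu=\kappa(L+2)$, we conclude that
$$\sum_{j\in I\setminus\{j_1,\dots,j_u\}}\Pr[\,h(j)=i\mid h(j_1)=\dots=h(j_u)=i\,]\le u\mu .$$

Write $(Z)_u=Z(Z-1)\cdots(Z-u+1)$. Summing over the tuples gives $\mathbb E(Z)_{u+1}\le u\mu\,\mathbb E(Z)_u$. For $q=2L$ it follows that $\mathbb E(Z)_q\le(q\mu)^q\,\mathbb EZ$. Since $\gamma=3q\mu$, the event $Z\ge\gamma$ implies $(Z)_q\ge(2q\mu)^q$. By Markov's inequality,
$$\Pr[Z\ge\gamma]\le2^{-q}\,\mathbb EZ\le\mathbb EZ/n^2 .$$
Over all rounds and machines, the expectations $\mathbb EZ$ sum to $|U|$. This gives the stated probability.

*(iv) The makespan.* The recursion in Step 3 has at most $L+1$ levels, because each call receives at most half of the tasks of its parent. The calls at one level occupy disjoint subintervals of $[0,T_v)$, and each task of a call lies within the subinterval of that call. So the longest tasks of all the rounds have total length at most $(L+1)T_v$.

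In the event of step (iii), the rounds therefore take time at most $\gamma(L+1)T_v=\Gamma T_v$. The idle periods also take at most $\Gamma T_v$. Hence $C_{\max}\le2\Gamma T_v$, and (4) completes the proof. ∎

### 5.2 Proof of Theorem 4.2

**Lemma 5.4.** *The clustering rule runs in expected polynomial time. Each resulting part is a singleton or is contained in a cone. If the layering has height $N$, then every chain splits into at most $(N+1)(36L^2+1)$ segments, each of which lies in one part.*

*Proof.* For a task $j$ of class $u$, the set $\mathrm{Desc}(j)\cap\Sigma_u$ is empty with probability at most $e^{-3L}\le n^{-3}$. Its expected size is at most $6L$. By a Chernoff bound, its size exceeds $36L$ with probability at most $2^{-36L}$. So (2) holds with probability at least $\frac12$.

The tasks with representative $k$ are ancestors of $k$ in its layer, so they lie in its cone.

A chain meets each layer in a contiguous piece, along which $\mathrm{Desc}(j)$ shrinks. The piece passes through at most $L$ classes, and only its last task can have $\mathrm{Desc}(j)=\emptyset$. Within class $u$, the set $\mathrm{Desc}(j)\cap\Sigma_u$ shrinks, so it takes at most $36L$ values. The representative stays fixed as long as this set does. ∎

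*Proof of part (a).* Take a schedule with duplication and makespan $T$. Clearly $P\le T$ and $W/m\le T$. Fix $r>0$, and let $t(j)$ be the earliest start time of a copy of $j$. Then $\lambda(j)=\lfloor t(j)/r\rfloor$ is a layering of height at most $T/r$.

Let the earliest copy of $k$ run on machine $i$, and let $j$ be in the cone of $k$. Trace supplying copies backwards along a chain from $j$ to $k$. By the triangle inequality, we reach a copy of $j$, on some machine $i'$, that ends by time $t(k)-d(i',i)$. This copy starts no earlier than $t(j)>t(k)-r$. So it runs in $B(i,r)$ during $[t(k)-r,t(k)]$.

The cone therefore has total size at most $r\beta(r)$. Hence $rN(r\beta(r))\le T$ for every $r$, and $\Phi\le3T$. ∎

*Proof of part (b).* We apply Theorem 5.1 to the plan of Section 3.2. Here $A=C_U=0$, $P\le R$ and $D_{L+1}\le W/m\le R$.

Suppose that every job has a single exit. Since $R>\Phi$, we have $N(R\beta(R))=0$. Each job then consists of its exit and the cone of that exit, so it has total size at most $P+R\beta(R)$. Thus $D_L\le2R$. In the other case $R\ge\Delta$, so $\beta(R)=m$ and $D_L\le W/m\le R$.

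For $\ell<L$, Lemma 5.4 gives $D_\ell\le\sigma_\ell/\beta(r_\ell)\le2r_\ell$. Also $N(\sigma_\ell)\le\Phi/r_\ell$, so $H_\ell+1=O(L^2R/r_\ell)$. Both $(H_\ell+1)D_\ell$ and $r_\ell H_\ell$ are therefore $O(L^2R)$. The makespan is $O(\Gamma L^3R)=O(\kappa L^6R)$, and each attempt succeeds with probability at least $\frac12$. ∎

*Proof of Corollary 4.3.* Let $\Phi$ and $\Phi'$ be the values of the formula on the two networks. The hypothesis gives $m\le \nu m'$ and $r\beta'(r)\ge(r/\nu)\beta(r/\nu)$. Since $N$ is nonincreasing, $\Phi'\le \nu\Phi$. Apply part (a) to the first network and part (b) to the second. ∎

### 5.3 Proof of Theorems 4.1 and 4.4

We assume that every job has a single entry until the last part of this subsection.

**Lemma 5.5.** *The value of LP (3) is at most $\mathrm{OPT}$ or $\mathrm{wOPT}$, according to its objective.*

*Proof.* Take an optimal schedule in the latency model in which every task starts as early as the machine assignment and the order on the machines allow. Each task starts at time 0 or at most $\Delta$ after another task ends, so the makespan is at most $T_{\max}$. Let $x$, $S$ and $C_j$ describe this schedule. Then (3a) holds. Constraint (3b) holds because an edge between the first $a$ groups and the other groups has latency at least $\eta_a$.

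Each term in (3c)–(3e) is at most $p_{jb}$, and it vanishes unless $j$ runs in $M_b$. If a term of (3c) is positive, then $j$ runs during $[S_k-r,S_k]$. By the triangle inequality along a chain, it runs within distance $r$ of $h(k)$. At most $\beta_b(r)$ machines of $M_b$ qualify, so (3c) holds.

If a term of (3d) or (3e) is positive, then $j$ ends before time $r$. It therefore runs within distance $r$ of the entry of its job. This proves both constraints. ∎

**Lemma 5.6.** *In batch $U_T$, every task $j$ of a job $J$ satisfies $x_{j,f(j)}\ge\frac1{2K}$ and $\eta(f(J),f(j))\le R/K$. Moreover, $P\le2KT$ and $A\le8K^2T$.*

*Proof.* Summing (3b) along a chain shows that, for $j\prec k$ and $\eta_a>0$,
$$|y_a(k)-y_a(j)|\le2K(S_k-S_j)/\eta_a. \tag{5}$$
We claim that $\chi_a(j)=1$ implies $y_a(j)\ge0$, and that $\chi_a(j)=0$ implies $y_a(j)\le1$. This is immediate when $\eta_a<4KT$. When $\eta_a\ge4KT$, it holds because (5) gives $|y_a(j)-y_a(e)|\le\frac12$.

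Suppose the search for $j$ ends at $b$. Then $b=K$ or $\chi_b(j)=1$, so $F_j(b)\ge\frac{2b-1}{2K}$. Likewise $b=1$ or $\chi_{b-1}(j)=0$, so $F_j(b-1)\le\frac{2b-2}{2K}$. Hence $x_{jb}\ge\frac1{2K}$. It follows that $p_j\le2K(C^*_j-S_j)$, and summing along a chain gives $P\le2KT$.

If two searches first diverge at index $a$, their results are at $\eta$-distance at most $\eta_a$. The searches for $f(J)$ and $f(j)$ use the same bits wherever $\eta_a\ge4KT$. Therefore $\eta(f(J),f(j))\le4KT\le R/K$.

For the same reason, the sum of $\eta(f(j),f(k))$ along a chain is at most $\sum_a\eta_a n_a$, where $n_a$ is the number of changes of $\chi_a$ along the chain. Only indices with $0<\eta_a<4KT$ contribute. For such an index, put $\tau_j=2KS_j/\eta_a$. By (5), $y_a(j)-\tau_j$ does not increase along the chain. So $\chi_a$ changes at most once while $\lfloor\tau_j\rfloor$ stays fixed.

The integer $\lfloor\tau_j\rfloor$ changes at most $2KT/\eta_a$ times. Thus $n_a\le4KT/\eta_a+1$, and $\eta_an_a\le8KT$. Summing over $a$ gives $A\le8K^2T$. ∎

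In particular, Section 3.3 defines a valid plan for every batch.

**Lemma 5.7.** *In batch $U_T$, we have $(H_\ell+1)D_\ell=O(K^3L^2T)$ for all $\ell\le L+1$, and $r_\ell H_\ell=O(K^2L^2T)$ for all $\ell<L$.*

*Proof.* A nonempty batch has $p_{\min}\le T\le2(T_{\max}+C)$. So $4\bar KT$ and all the values $\bar r_\ell$ are among the values of $r$ in the LP.

Let $\ell<L$, and let $X\in\mathcal P_\ell$ have more than one task. By Lemma 5.4, $X$ lies in the cone of some task $k$. For $j\in X$ we have $S_k-S_j\le\bar r_\ell/(4K)$, and therefore
$$x_{j,f(j)}-\frac{S_k-S_j}{\bar r_\ell}\ge\frac1{4K}.$$
By (3c), the tasks of $X$ with group $b$ have total processing time at most $4K\bar r_\ell\beta_b(\bar r_\ell)$. Since $\bar r_\ell\le r_\ell$, summing over the groups gives $D_\ell\le4K^2\bar r_\ell$.

The layering has height at most $4KT/\bar r_\ell$, and $\bar r_\ell\le8KT$. Lemma 5.4 then gives $H_\ell+1=O(KL^2T/\bar r_\ell)$. As $r_\ell\le\bar K\bar r_\ell$, both bounds follow for $\ell<L$.

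For the two top levels, take $r=4\bar KT$. Every task of the batch has $x_{j,f(j)}-C^*_j/r\ge\frac1{4K}$. Since $r\le R$, constraints (3d) and (3e) give $D_L,D_{L+1}\le4K^2r=O(K^3T)$. ∎

**Lemma 5.8.** *There is a value $\alpha=\Theta(\kappa K^3L^6)$ for which the schedule of Section 3.3 is feasible, is computed in expected polynomial time, and completes every task $j$ by time $20\alpha C^*_j+20\,C(j)$.*

*Proof.* Substitute Lemmas 5.6 and 5.7, whose constants do not depend on $\alpha$, into Theorem 5.1. If the constant in $\alpha$ is large enough, batch $U_T$ takes time at most $\alpha T+2C_{U_T}$, and its radius satisfies $68\kappa R\le\alpha T$. By the definition of the batches, $C(k)\le\alpha T$ for all $k\in U_T$. So the batch takes time at most $3\alpha T$.

The failure probabilities of the batches sum to at most $1/n\le\frac12$. This union bound needs no independence between batches, so they may share their anchors.

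The quantity $C^*_j+C(j)/\alpha$ increases along edges, so no edge leads to an earlier batch. Consider an edge $(j,k)$ that enters $U_T$ from an earlier batch. Both ends are within distance $34\kappa R$ of the same anchor, where $R$ is the radius for $U_T$. The latency of the edge is therefore at most $\alpha T$. Its transfer time is at most $C(k)\le\alpha T$. The idle period before the batch covers both, so the schedule is feasible.

Including its idle period, batch $U_T$ takes time at most $5\alpha T$. Summing over the powers of two up to $T$, it ends by time $10\alpha T$. Each of its tasks has $T<2(C^*_j+C(j)/\alpha)$, which gives the bound. ∎

Lemmas 5.5 and 5.8 prove both theorems for single-entry jobs. For the other cases we add dummy entries, which are deleted from the final schedule. A dummy has processing time $p_{\min}$ in every group and weight zero, and its edges have zero transfer time. The number of tasks at most doubles.

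*Makespan.* Give every job a dummy entry. In an optimal schedule of the original DAG, let $\delta$ be the largest distance between two tasks of the same job. Put each dummy on a machine that runs a task of its job, so that all dummies can finish by time $\mathrm{OPT}$. Then wait for time $\delta$ and run the original schedule. The new optimum is at most $2\,\mathrm{OPT}+\delta$.

We always have $\delta\le\Delta$. If a job has a single entry or a single exit, all its tasks are within distance $\mathrm{OPT}$ of that task. If this holds for every job, then $\delta\le2\,\mathrm{OPT}$. In a hierarchy, every edge has latency at most $\mathrm{OPT}$, so connectivity and the ultrametric inequality give $\delta\le\mathrm{OPT}$. This proves Theorem 4.1.

*Total weighted completion time.* Add one dummy entry that precedes all tasks. Delaying an optimal schedule by $p_{\min}+\Delta$ shows that the new optimum is at most $2\,\mathrm{wOPT}+\Delta\sum_j\omega_j$. This proves Theorem 4.4. ∎

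## 6 Concluding Remarks

On balanced networks with few groups, machine-dependent latency can be optimized to within a polylogarithmic factor for single-entry jobs, however many distance scales the network has. For one group of identical machines and single-exit jobs, the classical bound $P+W/m$ needs one more term. In that term the DAG and the network interact only through the functions $N$ and $\beta$.

Several questions remain. We have not optimized the exponent 6. Two logarithms come from the clustering rule, one from the number of scales, two from congestion and one from the absence of preemption. Our ratio is polynomial in $K$, so it says little about networks in which most machines have different surroundings. We also do not know whether the diameter term can be removed for arbitrary DAGs on a mesh. Finally, transfer times enter our bounds only additively, and link contention is not modeled.
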